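# DEGREE BOUNDS FOR POLYNOMIAL DECISION RULES UNDER DIAGONALLY DOMINANT EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Xu treat two stage programs with complementarity constraints by relaxing the complementary products to a level $\tau$ and restricting the second stage variable to polynomials in the uncertain parameter. We study the total degree at which this scheme becomes feasible, for $0<\tau\le1/4$ and affine, diagonally dominant constraints with uncertainty in $[-1,1]^d$. In the worst case over such systems, the degree is of exact order $d/(\sqrt\tau\ln(d+1))$ as long as $d\le2^{1/\sqrt\tau}$. For all larger $d$ it lies between $\frac12\,2^{1/\sqrt\tau}$ and $C\ln(1/\tau)\,2^{1/\sqrt\tau}$, where $C$ is an absolute constant. Thus some degree works for every dimension and every number of constraints, and its exponential rate is determined exactly. The lower bounds come from explicit sparse systems. The upper bounds come from continuing an entropically smoothed equilibrium to complex parameters. For suitable distributions, the exponential lower bound persists when the robust constraints are replaced by entropic risk constraints with parameter $\gamma\ge3\tau^{-2}$.

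**Key words.** Polynomial decision rule, complementarity constraints, NLP regularization, entropic smoothing, degree lower bound.

**AMS subject classifications.** 90C15, 90C33, 41A10, 41A63.

## 1. Introduction

Consider the second stage of a stochastic program with equilibrium constraints,

$$0\le G(y(\xi),\xi)\ \perp\ H(y(\xi),\xi)\ge0,\qquad\forall\xi\in\Xi:=[-1,1]^d, \tag{1.1}$$

where $y(\xi)\in\mathbb R^n$ and the first stage decision is held fixed. Liu and Xu [14, Section 4] proposed to combine the regularization of Scholtes [17] with polynomial decision rules [1]. This leads to the system

$$\text{(PDL)}\qquad G(y(\xi),\xi)\ge0,\quad H(y(\xi),\xi)\ge0,\quad G(y(\xi),\xi)\circ H(y(\xi),\xi)\le\tau\mathbf 1,\qquad\forall\xi\in\Xi, \tag{1.2}$$

in which $y(\cdot)$ is a polynomial map of degree at most $k$. The semi-infinite constraints are then approximated by entropic risk measures and by sampling. We call a polynomial map satisfying (1.2) a *$\tau$-feasible rule*.

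Liu and Xu present the scheme for scalar $y$ and $\xi$, and we use its vector form with total degree. They observe that strict feasibility gives a $\tau$-feasible rule of some degree, and they assume feasibility from then on. The degree is not estimated, although it determines the number of variables in the final program.

We estimate it for affine constraints, written as $G=y-g$ and $H=y-h$ with

$$g(y,\xi)=Ay+B\xi+a,\qquad h(y,\xi)=A'y+B'\xi+a'.$$

ASSUMPTION 1.1. **(Diagonal dominance)** *(a) Every row of $(A\ \ B)$ and of $(A'\ \ B')$ has $\ell_1$-norm at most $1$. (b) There is a vector $v>0$ with $|A|v<v$ and $|A'|v<v$.*

Condition (a) counts the columns of $\xi$, so it also fixes the scale of the uncertainty. Condition (b) holds if all rows of $A$ and $A'$ have $\ell_1$-norm less than $1$, and also if both matrices are strictly lower triangular. It makes (1.1), which is the equation $y=\max(g,h)$, uniquely solvable. The class contains discounted optimal stopping problems and Bellman equations with two actions, after normalization of the uncertain payoffs. The vectors $a$ and $a'$ are unrestricted and may depend on the first stage decision.

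Let $K(d,\tau)$ be the least $k$ such that every system satisfying Assumption 1.1, with any number $n$ of constraints, has a $\tau$-feasible rule of degree at most $k$. Adding unused parameters shows that $K(d,\tau)$ is nondecreasing in $d$.

Limitations of affine rules in robust linear programming were established by Bertsimas and Goyal [3]. For linear complementarity problems, Biefel, Liers, Rolfes and Schmidt [4] and Biefel and Schmidt [5] characterize the existence of exact affine rules, while Chen, Sun and Xu [9] discretize the uncertainty. Multivariate Jackson theorems [16] approximate Lipschitz functions, but their constants grow with $d$. The closest analogue of our result concerns Boolean formulas: a formula of size $s$ agrees in sign with a polynomial of degree at most $\sqrt s$, and parity shows that this is tight. Lee [13] derived this upper bound from results on quantum query algorithms. It controls the sign of one output of a tree at the vertices of the cube. In (1.2), all components of a possibly cyclic system must satisfy coupled inequalities on the whole cube. We know of no earlier estimate of $K(d,\tau)$.

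For $0<\tau\le1/4$ and absolute constants $c,C>0$, we prove the following.

- **The order of the degree.** If $1\le d\le2^{1/\sqrt\tau}$, then
$$\frac{c\,d}{\sqrt\tau\,\ln(d+1)}\ \le\ K(d,\tau)\ \le\ \frac{C\,d}{\sqrt\tau\,\ln(d+1)}. \tag{1.3}$$

- **Saturation in high dimension.** If $d\ge2^{1/\sqrt\tau}$, then
$$\tfrac12\,2^{1/\sqrt\tau}\ \le\ K(d,\tau)\ \le\ C\ln(1/\tau)\,2^{1/\sqrt\tau}. \tag{1.4}$$
If the bound $1$ in Assumption 1.1(a) is raised to $1+\sqrt\tau$, no degree works for all $d$.

- **Entropic constraints.** For suitable distributions, including some with support $\Xi$, degree $2^{\lfloor1/\sqrt\tau\rfloor-1}$ is still necessary in the worst case for the entropic approximation of (1.2) with $\gamma\ge3\tau^{-2}$. The same holds almost surely for its sample average approximation with large samples.

These statements concern feasibility, so they do not involve the objective function. We do not know whether the factor $\ln(1/\tau)$ in (1.4) is needed.

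We use the following notation. The maximum norm on $\mathbb R^d$ or $\mathbb C^d$ is $\|\cdot\|$, the entrywise absolute value of a matrix is $|A|$, the Hadamard product is $\circ$, and $\mathbf 1$ is the vector of ones. We put $\operatorname{sinc}t=(\sin t)/t$. Logarithms and square roots are principal branches. The letter $C$ stands for absolute constants and $C_d$ for constants depending only on $d$; both may change from line to line. We always assume $0<\tau\le1/4$.

## 2. Entropic smoothing in the complex domain

Fix $\kappa>0$ and $\theta\in(0,1]$, and put

$$\delta:=\frac{\pi\kappa}{2},\qquad \mu:=(1-\theta)\kappa^2\ln^22+\theta\delta^2.$$

Let $S:=\{u\in\mathbb C:|\operatorname{Im}u|<\delta\}$ and $\Omega:=S^d$. We smooth the absolute value by

$$\varphi:=(1-\theta)\varphi_0+\theta\varphi_1,\qquad \varphi_0(u):=\kappa\ln\big(2\cosh(u/\kappa)\big),\qquad\varphi_1(u):=\sqrt{u^2+\delta^2}.$$

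Both ingredients are standard in complementarity [7, 8], and $\varphi_0$ corresponds to the entropic regularization of Bellman equations and games [10, 11]. The entropic term will produce the base $2$ in (1.4). The second term keeps the slacks from being exponentially small.

LEMMA 2.1. **(Properties of the smoothing)** *The function $\varphi$ is even and holomorphic on $S$, and it is real and $1$-Lipschitz on $\mathbb R$. Moreover:*

*(i) $|\operatorname{Im}\varphi(u)|<|\operatorname{Im}u|$ for $u\in S\setminus\mathbb R$;*

*(ii) $\varphi(u)>|u|$ and $\varphi(u)^2-u^2\le\mu$ for $u\in\mathbb R$;*

*(iii) $\varphi(u')-u'\le\theta^{-1}(1+|u'-u|/\delta)^2(\varphi(u)-u)$ for $u,u'\in\mathbb R$.*

*Proof.* On $S$, both $\cosh(u/\kappa)$ and $u^2+\delta^2$ have positive real part, so $\varphi$ is holomorphic. Evenness, the Lipschitz property and $\varphi(u)>|u|$ are immediate.

Part (i). If $u=\kappa(s+it)$ with $0<|t|<\pi/2$, then
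$$|\operatorname{Im}\varphi_0(u)|=\kappa\,|\arctan(\tanh s\tan t)|<\kappa|t|.$$
Next, $\sinh$ maps the strip $|\operatorname{Im}w|<\pi/2$ onto the plane slit along $\pm i[1,\infty)$. So we can also write $u=\delta\sinh(s+it)$, with new $s,t$ and $0<|t|<\pi/2$. Then $\varphi_1(u)=\delta\cosh(s+it)$, and
$$|\operatorname{Im}\varphi_1(u)|=\delta|\sinh s\sin t|<\delta\cosh s\,|\sin t|=|\operatorname{Im}u|.$$

Part (ii). With $p=(1+e^{2u/\kappa})^{-1}$ we have $\varphi_0(u)^2-u^2=\kappa^2\ln p\,\ln(1-p)$. The derivative of $\ln p\ln(1-p)$ has the sign of $(1-p)\ln(1-p)-p\ln p$. This function is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. By symmetry, $\varphi_0(u)^2-u^2\le\kappa^2\ln^22$. Since $\varphi_1(u)^2-u^2=\delta^2$, the claim follows from convexity of the square.

Part (iii). The last estimate gives $|u|\le\varphi_0(u)\le\varphi_1(u)$. Hence
$$\theta(\varphi_1(u)-u)\le\varphi(u)-u\le\varphi_1(u)-u.$$
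For $u=\delta\sinh s$ we have $\varphi_1(u)-u=\delta e^{-s}$. It remains to use
$$|\sinh s-\sinh s'|\ge2\sinh(|s-s'|/2)\ge e^{|s-s'|/2}-1.\qquad\blacksquare$$

Let $\mathcal F$ be the set of holomorphic functions $F:\Omega\to\mathbb C\setminus(-\infty,0]$ that are positive on $\mathbb R^d$ and satisfy

$$F(\eta)\le\theta^{-1}\big(1+\|\eta-\xi\|/\delta\big)^2F(\xi),\qquad\forall\xi,\eta\in\mathbb R^d. \tag{2.1}$$

For $F\in\mathcal F$, the function $t\mapsto\sqrt{F(\eta+tw)}$ has positive real part on the disc $|t|<\delta/\|w\|$. The Schwarz lemma therefore gives

$$|F(\eta+w)|\le\left(\frac{\delta+\|w\|}{\delta-\|w\|}\right)^2F(\eta),\qquad\eta\in\mathbb R^d,\ w\in\mathbb C^d,\ \|w\|<\delta. \tag{2.2}$$

PROPOSITION 2.1. **(Holomorphic equilibrium)** *Under Assumption 1.1 there is a holomorphic map $\hat y:\Omega\to\mathbb C^n$, real on $\mathbb R^d$, such that the functions $\hat G_i(z):=G_i(\hat y(z),z)$ and $\hat H_i(z):=H_i(\hat y(z),z)$ belong to $\mathcal F$ and satisfy $\hat G_i\hat H_i\le\mu$ on $\mathbb R^d$.*

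*Proof.* For $\alpha,\beta\in S$ let
$$\Phi(\alpha,\beta):=\frac{\alpha+\beta}{2}+\varphi\Big(\frac{\alpha-\beta}{2}\Big).$$
For real $s,t$ we have $|s+t|/2+|s-t|/2=\max(|s|,|t|)$. So Lemma 2.1 shows that $\Phi$ is $1$-Lipschitz on $\mathbb R^2$ in the maximum norm, and that
$$|\operatorname{Im}\Phi(\alpha,\beta)|\le\max(|\operatorname{Im}\alpha|,|\operatorname{Im}\beta|).$$
Define $y^0:=0$ and $y_i^{l+1}(z):=\Phi\big(g_i(y^l(z),z),h_i(y^l(z),z)\big)$. By Assumption 1.1(a) and induction, each $y^l$ is holomorphic on $\Omega$, is $1$-Lipschitz on $\mathbb R^d$, and satisfies $\|\operatorname{Im}y^l(z)\|\le\|\operatorname{Im}z\|$.

For real $z$, Assumption 1.1(b) makes the iteration a contraction in the norm $\max_i|y_i|/v_i$, so it converges. The maps $y^l$ have uniformly bounded imaginary parts and bounded values at $0$. They are therefore locally uniformly bounded on $\Omega$. By Montel's theorem and the identity theorem, they converge to a holomorphic map $\hat y$. The limit inherits both estimates and satisfies $\hat y_i=\Phi(g_i,h_i)$.

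Put $u_i(z):=\frac12(g_i-h_i)(\hat y(z),z)$. This function maps $\Omega$ into $S$, is $1$-Lipschitz on $\mathbb R^d$, and satisfies
$$\hat G_i=\varphi(u_i)-u_i,\qquad\hat H_i=\varphi(-u_i)+u_i.$$
By Lemma 2.1, these numbers are nonreal when $u_i$ is nonreal, and positive when $u_i$ is real. Parts (iii) and (ii) of the lemma give (2.1) and the bound on the product. ∎

The domain $\Omega$ does not shrink as constraints are added. This is what allows bounds independent of $n$.

LEMMA 2.2. **(From approximation to feasibility)** *Let $L$ be a linear map from the real span of $\mathcal F$ and the real affine functions into the real polynomials of degree at most $k$. Suppose that $L$ fixes affine functions and that, for some $\epsilon\in(0,1]$ with $(1+\epsilon)^2\mu\le\tau$,*
$$|LF(\xi)-F(\xi)|\le\epsilon F(\xi),\qquad\forall F\in\mathcal F,\ \xi\in\Xi.$$
*Then $K(d,\tau)\le k$.*

*Proof.* The matrix $I-A$ is invertible by Assumption 1.1(b), and $(I-A)\hat y=\hat G+Bz+a$. So $y:=L\hat y$ is defined componentwise. Since $L$ is linear and fixes affine functions, $G(y(\xi),\xi)=L\hat G(\xi)$ and $H(y(\xi),\xi)=L\hat H(\xi)$. On $\Xi$ these vectors are nonnegative, and their componentwise products are at most $(1+\epsilon)^2\mu$. ∎

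## 3. Upper bounds on the degree

### 3.1. A bound independent of the dimension

We evaluate a function outside its disc of convergence by composing it with a logarithmic map and truncating the Taylor series. This classical device underlies Barvinok's interpolation method [2, Section 2.2]. We need a version that is exact on affine functions and has only a polynomial factor in front of the error.

LEMMA 3.1. **(Summation of Taylor series)** *For $R\ge1$ and an integer $m\ge1$ there are $c_0,\dots,c_m\in[0,1]$, with $c_0=c_1=1$, having the following property. If $f$ is holomorphic and $|f(t)|\le M(1+R|t|)^2$ on the strip $|\operatorname{Im}t|<\pi/(2R)$, then*
$$\Big|f(1)-\sum_{j=0}^mc_j\frac{f^{(j)}(0)}{j!}\Big|\le CMR^3\exp(-me^{-R}).$$

*Proof.* The map $t(s):=-R^{-1}\ln(1-s)$ sends the unit disc into the strip, and it sends $s_*:=1-e^{-R}>1/2$ to $1$. Let $\tilde c_j$ be the value at $s_*$ of the Taylor polynomial of order $m$ of $t(s)^j$. All Taylor coefficients of $t(s)$ are nonnegative, so $\tilde c_j\in[0,1]$, and $\tilde c_0=1$.

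The Taylor polynomial of order $m$ of $f\circ t$ takes the value $\sum_{j\le m}\tilde c_jf^{(j)}(0)/j!$ at $s_*$. For $s_*<r<1$, the remainder is
$$\frac{s_*^{m+1}}{2\pi i}\oint_{|\zeta|=r}\frac{f(t(\zeta))}{\zeta^{m+1}(\zeta-s_*)}\,d\zeta.$$
For $\zeta=re^{i\alpha}$ with $|\alpha|\le\pi$, we have $|1-\zeta|\ge|\alpha|/C$ and $|\zeta-s_*|\ge(|\alpha|+r-s_*)/C$. Letting $r\to1$, we bound the remainder by
$$CMs_*^m\int_0^\pi\frac{(1+|\ln\alpha|)^2}{\alpha+e^{-R}}\,d\alpha\le CMR^3s_*^m.$$

Now put $c_1:=1$, and $c_j:=\tilde c_j$ for $j\ne1$. We have $1-\tilde c_1=R^{-1}\sum_{j>m}s_*^j/j\le s_*^m$. Cauchy's estimate on $|t|=1/R$ gives $|f'(0)|\le4MR$. So the change adds at most $4MRs_*^m$ to the error. Finally, $s_*^m\le\exp(-me^{-R})$. ∎

With these coefficients define, for $\eta\in\mathbb R^d$ and $w\in\mathbb C^d$,
$$TF(\eta,w):=\sum_{j=0}^m\frac{c_j}{j!}\,\frac{d^j}{dt^j}F(\eta+tw)\Big|_{t=0}.$$
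This is a real polynomial of degree at most $m$ in $w$, and it is linear in $F$. For affine $F$ it equals $F(\eta+w)$.

PROPOSITION 3.1. **(Local polynomial approximation)** *There is an absolute constant $C_1\ge1$ such that, for $F\in\mathcal F$ and $\eta\in\mathbb R^d$:*

*(i) if $w\in\mathbb R^d$ and $\|w\|\le(1-\theta/2)\kappa R$, then*
$$|TF(\eta,w)-F(\eta+w)|\le C_1\theta^{-3}R^5\exp(-me^{-R})\,F(\eta+w);$$

*(ii) $|TF(\eta,w)|\le9(1+2\|w\|/\delta)^mF(\eta)$ for all $w\in\mathbb C^d$.*

*Proof.* Let $f(t):=F(\eta+tw)$. We may assume $w\ne0$.

Part (i). If $|\operatorname{Im}t|<\pi/(2R)$, then $\|\operatorname{Im}(tw)\|\le(1-\theta/2)\delta$. Also $\|w\|/\delta\le R$. By (2.2) and (2.1),
$$|f(t)|\le16\theta^{-2}F(\eta+w\operatorname{Re}t)\le16\theta^{-3}(1+R+R|t|)^2F(\eta+w).$$
Thus Lemma 3.1 applies with $M=64\theta^{-3}R^2F(\eta+w)$.

Part (ii). By (2.2), $|f(t)|\le9F(\eta)$ for $|t|\le\delta/(2\|w\|)$. Apply Cauchy's estimates and use $0\le c_j\le1$. ∎

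THEOREM 3.1. **(Dimension-free upper bound)** *For all $d\ge1$ and $0<\tau\le1/4$,*
$$K(d,\tau)\le C\ln(1/\tau)\,2^{1/\sqrt\tau}.$$

*Proof.* Take $\theta:=\sqrt\tau$, and choose $\kappa$ so that $(1+\theta)^2\mu=\tau$. Put
$$R:=\frac1{(1-\theta/2)\kappa}=\frac{1+\theta}{1-\theta/2}\cdot\frac{\sqrt{(1-\theta)\ln^22+\theta\pi^2/4}}{\sqrt\tau}.$$
Then $1<\tau^{-1/2}\ln2\le R\le\tau^{-1/2}\ln2+C$. Let
$$m:=\big\lceil e^R\ln(C_1\theta^{-4}R^5)\big\rceil\le C\ln(1/\tau)\,2^{1/\sqrt\tau}.$$
By Proposition 3.1(i), the operator $LF(\xi):=TF(0,\xi)$ satisfies the hypotheses of Lemma 2.2 with $\epsilon=\theta$ and $k=m$. ∎

The theorem extends to an arbitrary uncertainty set $\Xi$ if condition (a) is read as $\|A_i\|_1+\sup_{\xi\in\Xi}|B_i\xi|\le1$ for each row, and likewise for $A',B'$. It suffices to take the $2n$ linear forms $B_i\xi$ and $B'_i\xi$, normalized, as new parameters.

### 3.2. A bound depending on the dimension

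Proposition 3.1 covers a cube of radius comparable to $\sqrt\tau\ln d$ with degree $d^{1/4}$. We patch these local polynomials together. The kernel used for this must locate all $d$ coordinates at once with exponential type $O(d)$, since an additional logarithm would cancel the gain. A similar saving is known for the recovery of noisy bits [6].

LEMMA 3.2. **(Localizing kernel)** *Let $d$ exceed a suitable absolute constant and let $m:=\lfloor d^{1/4}\rfloor$. There is an entire function $W$ on $\mathbb C^d$ whose restriction to $\mathbb R^d$ is a probability density, and which satisfies*
$$\int_{\|u\|>1}(d\|u\|)^{m+2}\,W(u)\,du\le\frac1{40}, \tag{3.1}$$
$$|W(z)|\le C_d\,e^{131d\|\operatorname{Im}z\|}\prod_{j=1}^d(1+|z_j|)^{-m-4}. \tag{3.2}$$

*Proof.* **Step 1.** Let $q:=\lceil d^{1/3}\rceil$, and let $\psi$ be the function
$$\operatorname{sinc}^2(\omega/4)\,\operatorname{sinc}^q(\omega/(2q))$$
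divided by its $L^2(\mathbb R)$ norm. Up to a constant factor, $\psi$ is the Fourier transform of a convolution of uniform densities, and this convolution is supported in $[-1,1]$. The displayed function is at least $1/2$ on $[-1,1]$. Hence $\psi(\omega)^2\le2\min\{1,(4/\omega)^4\}$, and for $|\omega|>4q$ this bound improves by a factor $4^{-q}$.

Let $\omega_1,\dots,\omega_d$ be independent with density $\psi^2$. Then $\mathbb E|\omega_j|\le64$ and $\operatorname{Prob}\{|\omega_j|>4q\}\le22\cdot4^{-q}$. Hoeffding's inequality [12] for the variables $\min(|\omega_j|,4q)$ gives, for large $d$,
$$\epsilon_d:=\operatorname{Prob}\Big\{\sum_j|\omega_j|>65d\Big\}\le22d\,4^{-q}+e^{-d/(8q^2)}\le e^{-d^{1/3}/10}.$$

**Step 2.** Let $b$ be the unitary inverse Fourier transform of $\prod_j\psi(\omega_j)$. Let $b_0$ be that of the same function cut off to $\{\sum_j|\omega_j|\le65d\}$. Both are real on $\mathbb R^d$. The function $b$ is supported in $\Xi$ and has $L^2$ norm $1$. By Plancherel's theorem, $\|b-b_0\|_{L^2}^2=\epsilon_d$. Consequently,
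$$\int_\Xi b_0^2\ge(1-\sqrt{\epsilon_d})^2,\qquad\int_{\|u\|>1}b_0^2\le\epsilon_d.$$
Also, $b_0$ is entire and $|b_0(z)|\le C_de^{65d\|\operatorname{Im}z\|}$.

**Step 3.** Let $p$ be the even number in $\{m+4,m+5\}$, and put
$$\chi(z):=\prod_j\operatorname{sinc}^p(z_j/d),\qquad W:=\frac{b_0^2\,\chi}{\int_{\mathbb R^d}b_0^2\,\chi}.$$
On $\Xi$ we have $\chi\ge1-p/(6d)$, so the denominator is at least $1/2$ for large $d$. For real $u$ we have $0\le\chi(u)\le(d/\|u\|)^p$. The integral in (3.1) is therefore at most $2d^{2p}\epsilon_d$. This tends to $0$, because $p\le d^{1/4}+5$. Estimate (3.2) follows from $|\operatorname{sinc}t|\le Ce^{|\operatorname{Im}t|}/(1+|t|)$ and $p\le d$. ∎

THEOREM 3.2. **(Upper bound in dimension $d$)** *For all $d\ge1$ and $0<\tau\le1/4$,*
$$K(d,\tau)\le\frac{C\,d}{\sqrt\tau\,\ln(d+1)}.$$

*Proof.* Since $K$ is nondecreasing in $d$, we may assume that $d$ exceeds any given absolute constant. Take $\theta:=1$ and $\delta:=\sqrt\tau/2$, so that $\mu=\tau/4$. Put
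$$R:=\frac{\ln d}5,\qquad m:=\lfloor d^{1/4}\rfloor,\qquad\rho:=\frac{\kappa R}2=\frac{\delta R}\pi,\qquad\sigma:=\frac{131d}\rho.$$
For large $d$ we have $R\ge1$ and $C_1R^5\exp(-me^{-R})\le1/4$.

**Step 1.** Define
$$UF(z):=\rho^{-d}\int_{\mathbb R^d}W\Big(\frac{z-\eta}\rho\Big)\,TF(\eta,z-\eta)\,d\eta,\qquad z\in\mathbb C^d.$$
For $F\in\mathcal F$, Proposition 3.1(ii) and (2.1) give
$$|TF(\eta,z-\eta)|\le C'(1+\|z\|)^2(1+\|z-\eta\|)^{m+2},$$
where $C'$ may depend on $F$, $d$ and $\tau$. Such a bound also holds for affine $F$. By (3.2), the integral converges locally uniformly in $z$. Hence $UF$ is entire and, for another such constant $C''$,
$$|UF(z)|\le C''(1+\|z\|)^2e^{\sigma\|\operatorname{Im}z\|}. \tag{3.3}$$

**Step 2.** For real $\xi$,
$$UF(\xi)=\int_{\mathbb R^d}W(u)\,TF(\xi-\rho u,\rho u)\,du.$$
In particular, $U$ fixes affine functions. Let $F\in\mathcal F$. If $\|u\|\le1$, then $TF(\xi-\rho u,\rho u)$ differs from $F(\xi)$ by at most $F(\xi)/4$, by Proposition 3.1(i). If $\|u\|>1$, then Proposition 3.1(ii) and (2.1) bound the difference by
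$$10(1+2R\|u\|/\pi)^{m+2}F(\xi)\le10(d\|u\|)^{m+2}F(\xi).$$
With (3.1), this yields
$$|UF(\xi)-F(\xi)|\le\tfrac12F(\xi),\qquad\forall\xi\in\mathbb R^d. \tag{3.4}$$

**Step 3.** Let $LF$ be the Taylor polynomial of $UF$ at $0$ of order
$$k:=\big\lceil\log_2\big(6(1+3/\delta)^2e^{2\sigma}\big)\big\rceil.$$
The map $L$ is linear and fixes affine functions. Fix $F\in\mathcal F$ and $\xi\in\Xi$. Put $f(t):=UF(t\xi)$ and $\ell(t):=1-i(t-1)/\delta$. For real $t$, (3.4) and (2.1) give
$$|f(t)|\le\tfrac32(1+|t-1|/\delta)^2F(\xi)\le3|\ell(t)|^2F(\xi).$$
By (3.3), the function $f(t)e^{i\sigma t}/\ell(t)^2$ is holomorphic and bounded on the closed upper half-plane. By the Phragmén–Lindelöf principle, its modulus there is at most $3F(\xi)$. Using $f(\bar t)=\overline{f(t)}$, we obtain
$$|f(t)|\le3(1+3/\delta)^2e^{2\sigma}F(\xi)\qquad\text{for }|t|=2.$$
The number $LF(\xi)$ is the value at $t=1$ of the Taylor polynomial of order $k$ of $f$. Cauchy's estimates and the choice of $k$ give $|LF(\xi)-UF(\xi)|\le F(\xi)/2$.

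Together with (3.4), this shows that Lemma 2.2 applies with $\epsilon=1$. Since $\sigma\ge1/\delta$, we conclude that $K(d,\tau)\le k\le C\sigma\le Cd/(\sqrt\tau\ln d)$. ∎

## 4. Lower bounds on the degree

We build systems one constraint at a time. A *gate* $y_i=[\alpha,\beta]$ is the constraint
$$0\le y_i-\alpha\ \perp\ y_i-\beta\ge0.$$
Here each of $\alpha$ and $\beta$ is a constant plus or minus one variable, which is a coordinate of $\xi$ or some $y_j$ with $j<i$. Every system of gates satisfies Assumption 1.1, with $v_i=i$. In the variables $G$, it is a standard linear complementarity problem with a unit lower triangular matrix.

For use in Section 5, we allow the relaxed constraints to be violated. A point $(y,\xi)$ has *violation at most* $V\ge0$ if $G_i\ge-V$, $H_i\ge-V$ and $G_iH_i\le\tau+V$ for all $i$. At a gate, the excess $s:=y_i-\max(\alpha,\beta)$ satisfies $G_iH_i=s(s+|\alpha-\beta|)$. Therefore
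$$-V\le s\le\sqrt{\tau+V}, \tag{4.1}$$
and, when $V=0$ and $\alpha\ne\beta$,
$$0\le s\le\tau/|\alpha-\beta|. \tag{4.2}$$

A *parity block* with inputs $u,u'$ consists of the three gates
$$y_1=[u,u'],\qquad y_2=[-u,-u'],\qquad y_3=[-y_1,-y_2],$$
and its output is $y_3$. A *parity tree* of depth $D$ is a complete binary tree of such blocks. It has $2^D$ inputs and $3(2^D-1)$ gates. A tree of depth $0$ returns its input. Although a block has two layers of gates, it loses the relaxation error only once. This is needed to obtain the exponent in (1.4).

LEMMA 4.1. **(Parity under relaxation)** *Consider a point with violation at most $V$. Suppose that the inputs of a parity tree of depth $D$ satisfy $\varepsilon_ju_j\ge\lambda$ for some signs $\varepsilon_j\in\{-1,1\}$ and some $\lambda\in\mathbb R$. Then its output $Y$ satisfies*
$$Y\prod_j\varepsilon_j\ge\lambda-D\big(V+\sqrt{\tau+V}\big).$$

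*Proof.* By induction it suffices to treat one block, for which we use (4.1). If both signs are positive, then $y_2\le-\lambda+\sqrt{\tau+V}$ and $y_3\ge-y_2-V$. If both are negative, the same holds with $y_1$ in place of $y_2$. If the signs differ, then $y_1,y_2\ge\lambda-V$, so $y_3\le-\lambda+V+\sqrt{\tau+V}$. ∎

To gain a further factor, we make each input oscillate. Repeated folding is a familiar way to do so [18]. We choose test points far from the folds, so that the total error does not grow with the number of folds.

LEMMA 4.2. **(Folding under relaxation)** *Let $\lambda>0$, and let $J\ge1$ be an integer with $2^J(\lambda+5\sqrt\tau)\le1$. There are a chain of $J$ gates with one input $t$, a sign $\varepsilon$, and points $t_0<\dots<t_{2^J}$ in $[-1,1]$ with the following property. If $t=t_i$ and the relaxed constraints hold, then the output $u_0$ of the chain satisfies $\varepsilon(-1)^iu_0\ge\lambda$.*

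*Proof.* Put $r_0:=\lambda+\sqrt\tau$ and, for $l\ge1$,
$$b_l:=\big(1+(3/2)^l\big)\sqrt\tau,\qquad a_l:=r_{l-1}+b_l,\qquad r_l:=2r_{l-1}+b_l.$$
Since $\sum_{l\ge1}2^{-l}b_l=4\sqrt\tau$, we have $r_J\le1$. Define finite sets and sign functions on them by
$$Z_0:=\{-r_0,r_0\},\qquad Z_l:=\{\pm(a_l+s):s\in Z_{l-1}\},$$
$$\varepsilon_0(s):=\operatorname{sign}s,\qquad\varepsilon_l(s):=\varepsilon_{l-1}(|s|-a_l).$$
By induction, $b_l\le|s|\le r_l$ for $s\in Z_l$ and $l\ge1$, and $\varepsilon_l$ changes sign $2^l$ times along $Z_l$. Choose $t_0<\dots<t_{2^J}$ in $Z_J$ on which $\varepsilon_J$ alternates.

The chain is given by $u_J:=t$ and $u_{l-1}:=[u_l,-u_l]-a_l$ for $l=J,\dots,1$. For $t\in Z_J$, compare it with the exact values $s_J:=t$ and $s_{l-1}:=|s_l|-a_l\in Z_{l-1}$. We claim that
$$|u_l-s_l|\le\frac{\sqrt\tau}2\sum_{i=l+1}^J(2/3)^i\le\sqrt\tau.$$
This holds for $l=J$. If it holds for some $l\ge1$, then $|u_l|\ge b_l-\sqrt\tau=(3/2)^l\sqrt\tau$. By (4.2), the next gate exceeds $|u_l|$ by a number in $[0,\frac12(2/3)^l\sqrt\tau]$. This proves the claim for $l-1$.

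Since $s_0=\varepsilon_J(t)r_0$, we obtain $\varepsilon_J(t)u_0\ge r_0-\sqrt\tau=\lambda$. ∎

THEOREM 4.1. **(Systems that require high degree)** *Let $0<\tau\le1/4$, and let $D\ge0$ be an integer with $D\sqrt\tau<1$. There is a system with $2^D$ parameters and at most $2^D(3+\log_2\tau^{-1/2})$ gates for which every $\tau$-feasible rule has degree at least*
$$2^D\max\Big\{1,\ \frac1{2(D+6)\sqrt\tau}\Big\}.$$

*Proof.* Write $d=2^D$.

**Step 1.** We recall the parity argument of Minsky and Papert [15], in its form for grids. Let $t_0<\dots<t_\nu$. Suppose that $Y$ is a polynomial for which $(-1)^{i_1+\dots+i_d}Y(t_{i_1},\dots,t_{i_d})$ always has the same strict sign. We claim that $\deg Y\ge d\nu$.

The divided difference weights $w_i:=\prod_{l\ne i}(t_i-t_l)^{-1}$ alternate in sign and annihilate univariate polynomials of degree less than $\nu$. Hence
$$\sum_{i_1,\dots,i_d}w_{i_1}\cdots w_{i_d}\,Y(t_{i_1},\dots,t_{i_d})\ne0.$$
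The same sum vanishes for every monomial of total degree less than $d\nu$, because one of its exponents is less than $\nu$. This proves the claim.

**Step 2.** For $D\ge1$, take the parity tree with inputs $\xi_1,\dots,\xi_d$. By Lemma 4.1, the output of a $\tau$-feasible rule satisfies
$$Y(\xi)\prod_j\xi_j\ge1-D\sqrt\tau>0\qquad\text{on }\{-1,1\}^d.$$
Step 1 gives $\deg Y\ge d$. For $D=0$, the single gate $[\xi_1,\xi_1]$ excludes constant rules by (4.1). This proves the theorem when $2(D+6)\sqrt\tau\ge1$.

**Step 3.** Otherwise, let $J\ge1$ be the largest integer with $2^J(D+6)\sqrt\tau\le1$. Pass each $\xi_j$ through its own copy of the chain of Lemma 4.2, with $\lambda=(D+1)\sqrt\tau$. Feed the outputs into a parity tree of depth $D$. This uses at most $d(J+3)$ gates. Since $\lambda-D\sqrt\tau>0$, Lemmas 4.1 and 4.2 show that the output of a $\tau$-feasible rule satisfies the hypothesis of Step 1 with $\nu=2^J$. Hence its degree is at least $2^Jd\ge d/(2(D+6)\sqrt\tau)$. ∎

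THEOREM 4.2. **(Worst case degree for (1.2))** *Let $0<\tau\le1/4$. Then (1.3) holds for $1\le d\le2^{1/\sqrt\tau}$, and (1.4) holds for $d\ge2^{1/\sqrt\tau}$. In particular,*
$$\lim_{\tau\to0}\ \sqrt\tau\,\log_2\Big(\sup_dK(d,\tau)\Big)=1.$$

*Proof.* The upper bounds are Theorems 3.2 and 3.1. For the lower bound in (1.3), apply Theorem 4.1 with $D=\max\{0,\lceil\log_2d\rceil-1\}$. This choice satisfies $d/2\le2^D\le d$, $D\sqrt\tau<1$ and $D+6\le C\ln(d+1)$. For (1.4), take $D=\lceil\tau^{-1/2}\rceil-1$. ∎

EXAMPLE 4.1. *For $\tau=10^{-2}$, one of the values tested in [14], the parity tree of depth $5$ has $32$ parameters and $93$ complementarity constraints. Every $\tau$-feasible rule has degree at least $32$. A general rule of that degree has $\binom{64}{32}>10^{18}$ coefficients per component.*

The next example shows that Theorem 3.1 fails if condition (a) is slightly weakened.

EXAMPLE 4.2. *Multiply both arguments of every gate in a parity tree by $\varrho:=1+\sqrt\tau$. The rows now have $\ell_1$-norm $\varrho$, and condition (b) still holds. Repeat the proof of Lemma 4.1 with $\lambda=1$ and $V=0$. For equal signs, $y_3\ge\varrho(\varrho-\sqrt\tau)\ge1$. For different signs, $y_3\le-\varrho^2+\sqrt\tau\le-1$. So the margin $1$ is kept at every depth. For fixed $\tau$, degree $2^D$ is then necessary for every $D$.*

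## 5. Entropic constraints and sample average approximation

For a probability measure $P$ on $\Xi$, let $e_\gamma(Z):=\gamma^{-1}\ln\mathbb E_P[e^{-\gamma Z}]$. The scheme of [14, (4.5)] replaces (1.2) by

$$\text{(EA-PDL)}\qquad e_\gamma(G_i)\le0,\qquad e_\gamma(H_i)\le0,\qquad e_\gamma(-G_iH_i)\le\tau,\qquad i=1,\dots,n, \tag{5.1}$$

where $G_i$ and $H_i$ are evaluated at $(y(\xi),\xi)$. Its sample average approximation [14, (4.6)] uses the empirical measure $P_N$ of an iid sample in place of $P$.

Every $\tau$-feasible rule satisfies both systems, so the upper bounds of Section 3 apply to them. Both systems are weaker than (1.2) and might admit rules of lower degree. The following theorem shows that, in the worst case over $P$, the exponential rate is unchanged once $\gamma\ge3\tau^{-2}$.

Let $Q$ be the uniform distribution on $\{-1,1\}^d$. We assume $P\ge Q/2$. Examples are $Q$ itself and the average of $Q$ and the uniform distribution on $\Xi$.

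THEOREM 5.1. **(Lower bound for (5.1))** *Let $0<\tau\le1/4$, let $D$ be an integer with $1\le D\le\tau^{-1/2}-1$, and let $d=2^D$. Consider the parity tree with inputs $\xi_1,\dots,\xi_d$. Assume $P\ge Q/2$ and $\gamma\ge3\tau^{-2}$. Then:*

*(i) every polynomial rule satisfying (5.1) has degree at least $2^D$;*

*(ii) with probability one, the same holds for the sample average approximation for all sufficiently large $N$.*

*Proof.* By the strong law of large numbers at the finitely many vertices, almost surely $P_N\ge Q/4$ for all large $N$. So it suffices to prove (i) under the weaker condition $P\ge Q/4$.

Let $y(\cdot)$ satisfy (5.1), and put
$$V(\xi):=\max_i\max\{0,\,-G_i,\,-H_i,\,G_iH_i-\tau\}.$$
Since $n=3(d-1)$, the constraints give $\mathbb E_P[e^{\gamma V}]\le1+3n\le9d$. Hence $\mathbb E_Q[e^{\gamma V}]\le36d$. By Jensen's inequality,
$$\mathbb E_Q[V]\le\frac{\ln(36d)}\gamma\le\frac{\ln18+\tau^{-1/2}\ln2}\gamma<\tau^{3/2}.$$

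Since $\tau\le1/4$, we have $V+\sqrt{\tau+V}\le\sqrt\tau+V/\sqrt\tau$. Apply Lemma 4.1 at each vertex and average. The output $Y$ of the tree satisfies
$$\mathbb E_Q\Big[Y(\xi)\prod_j\xi_j\Big]\ge1-D\sqrt\tau-\frac D{\sqrt\tau}\,\mathbb E_Q[V]>\sqrt\tau-\frac{\tau^{3/2}}\tau=0.$$
A monomial of degree less than $d$ omits some variable, so it contributes zero to this expectation. Therefore $\deg Y\ge d$. ∎

## References

[1] D. Bampou and D. Kuhn, *Polynomial approximations for continuous linear programs*, SIAM J. Optim., 22 (2012), pp. 628–648.

[2] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, Cham, 2016.

[3] D. Bertsimas and V. Goyal, *On the power and limitations of affine policies in two-stage adaptive optimization*, Math. Program., 134 (2012), pp. 491–531.

[4] C. Biefel, F. Liers, J. Rolfes and M. Schmidt, *Affinely adjustable robust linear complementarity problems*, SIAM J. Optim., 32 (2022), pp. 152–172.

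[5] C. Biefel and M. Schmidt, *On the relation between affinely adjustable robust linear complementarity and mixed-integer linear feasibility problems*, arXiv:2208.13445, 2022.

[6] H. Buhrman, I. Newman, H. Röhrig and R. de Wolf, *Robust polynomials and quantum algorithms*, Theory Comput. Syst., 40 (2007), pp. 379–395.

[7] B. Chen and P. T. Harker, *A non-interior-point continuation method for linear complementarity problems*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 1168–1190.

[8] C. Chen and O. L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl., 5 (1996), pp. 97–138.

[9] X. Chen, H. Sun and H. Xu, *Discrete approximation of two-stage stochastic and distributionally robust linear complementarity problems*, Math. Program., 177 (2019), pp. 255–289.

[10] S. Gaubert and Y. Vlassopoulos, *ReLU and softplus neural nets as zero-sum turn-based games*, arXiv:2512.20582, 2025.

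[11] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko, *Planning in entropy-regularized Markov decision processes and games*, Advances in Neural Information Processing Systems 32, 2019.

[12] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[13] T. Lee, *A note on the sign degree of formulas*, arXiv:0909.4607, 2009.

[14] Y. Liu and H. Xu, *Entropic approximation for mathematical programs with robust equilibrium constraints*, SIAM J. Optim., 24 (2014), pp. 933–958.

[15] M. Minsky and S. Papert, *Perceptrons*, MIT Press, Cambridge, MA, 1969.

[16] D. J. Newman and H. S. Shapiro, *Jackson's theorem in higher dimensions*, in On Approximation Theory, Birkhäuser, Basel, 1964, pp. 208–219.

[17] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), pp. 918–936.

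[18] M. Telgarsky, *Benefits of depth in neural networks*, Proceedings of the 29th Conference on Learning Theory, 2016, pp. 1517–1539.
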